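# Singular Free Energies under the Mean-Field Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Bayes usually replaces the posterior by a product over blocks of parameters, and then uses the optimal evidence lower bound (ELBO) in place of the log evidence. For singular models such as neural networks, the log evidence is described by Watanabe's free energy formula. The asymptotics of the ELBO have been known only for particular models (Wei and Lau, 2023). We prove a free energy formula, with bounded remainder, for every factorisation of the parameters of an analytic model. For the fully factorised family, we show that the coefficient of $\log n$ is the value of a linear program on a Newton polyhedron. We solve this program for tanh networks of every depth and width.

## 1 Introduction

A statistical model is *singular* if its parameters are not identifiable or its Fisher information degenerates. Neural networks and matrix factorisations are singular. Their Bayes free energy grows as

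$$\lambda\log n-(m-1)\log\log n,$$

where the rational *learning coefficient* $\lambda$ can be far below half the number of parameters (Watanabe, 2009, 2018).

In practice one often computes a *mean-field* approximation, which makes blocks of parameters independent. What replaces $\lambda$ then? A small network shows that the answer can be very different.

**Example 1.** Fit $y=\sum_{j=1}^H u_j\tanh(v_jx)+\text{Gaussian noise}$, with $x$ uniform on $[-1,1]$, when the true regression function is zero. Aoyagi and Watanabe (2005) found $\lambda=(i^2+i+H)/(4i+2)$, where $i=\lfloor\sqrt H\rfloor$. We will see that the best fully factorised posterior has coefficient exactly $H/2$. For $H=100$, Bayes pays $5\log n$ and mean-field pays $50\log n$.

Variational coefficients have been computed or bounded one model at a time. Examples are reduced rank regression (Nakajima and Watanabe, 2007), where the coefficient can exceed $\lambda$, and several latent variable models (Hosino et al., 2005; Watanabe and Watanabe, 2006; Wang and Yang, 2024). Wei and Lau (2023) review this literature and point out its case-by-case nature.

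The closest general result is due to Bhattacharya et al. (2020). They showed that mean-field recovers $\lambda\log n$ for models in normal form, whose population loss is a monomial. Resolution of singularities brings any analytic model locally into this form, but that change of coordinates destroys the factorisation. Zhang and Yang (2023) therefore asked what the ELBO does for a general singular model that is not in normal form. We answer this for all factorisations of the parameters.

**Contributions.** **C1)** We prove that every factorisation obeys a free energy formula with its own rational coefficient and integer multiplicity (Section 4). **C2)** We give an explicit formula for the fully factorised coefficient, and show that Gaussian factors attain it. **C3)** We compute this coefficient for deep tanh networks, and deduce that the ELBO selects the true widths (Section 5).

## 2 Background: Variational Bayes and Singular Models

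**Variational free energy.** Let $X_1,\dots,X_n$ be i.i.d. Consider a model $p(x\mid w)$ with $w$ in a compact box $W\subset\mathbb R^d$, and a prior $\varphi$. Let $w_0$ minimise the expected log loss over $W$, and put

$$f_w(x)=\log\frac{p(x\mid w_0)}{p(x\mid w)},\qquad K(w)=\mathbb E f_w(X),\qquad K_n(w)=\frac1n\sum_{i=1}^nf_w(X_i).$$

A *factorisation* $\mathcal B$ is a partition of the coordinates into blocks, so that $W=\prod_bW_b$. Its free energy is

$$F_n^{\mathcal B}=\inf_{q=\bigotimes_b q_b}\ \big\{n\,\mathbb E_qK_n+\mathrm{KL}(q\,\|\,\varphi)\big\},\tag{1}$$

where the factors $q_b$ are arbitrary distributions. The optimal ELBO equals $\sum_i\log p(X_i\mid w_0)-F_n^{\mathcal B}$. We write MF for the factorisation into single coordinates.

With one block, (1) is the Bayes free energy $F_n$. The gap $F_n^{\mathcal B}-F_n$ is the least KL divergence from a factorised distribution to the posterior.

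**Formal setting.** We write $\lesssim$ and $\asymp$ for bounds up to constant factors. *Subanalytic* means globally subanalytic. This class contains semialgebraic sets and functions, and analytic functions restricted to compact boxes. It is closed under first-order definitions (van den Dries, 1986, 1998). We make assumptions of the kind standard in singular learning theory.

- **Assumption A1.** For almost every $x$, the map $w\mapsto f_w(x)$ extends holomorphically to a fixed complex neighbourhood $\Omega$ of $W$. Moreover $\mathbb E\sup_\Omega|f_w|^2<\infty$ and $K\not\equiv0$.
- **Assumption A2.** $\mathbb Ef_w^2\lesssim K(w)$ on $W$. This is Watanabe's relatively finite variance condition.
- **Assumption A3.** The prior density satisfies $\varphi\asymp\prod_b\varphi_b$ for bounded subanalytic densities $\varphi_b$ on $W_b$, and its support contains a zero of $K$.

We call a prior *nondegenerate* if its density is bounded above and away from zero. Such priors satisfy A3 for every $\mathcal B$.

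**Learning coefficients.** The Bayes pair $(\lambda,m)$ is determined by the prior mass of nearly optimal parameters:

$$\varphi\{K\le\varepsilon\}\asymp\varepsilon^\lambda(\log 1/\varepsilon)^{m-1}.$$

## 3 What does a factorised posterior pay for?

We begin with two losses on $[-1,1]^2$ under the uniform prior. Both arise from Gaussian models with a polynomial mean.

### 3.1 Independent factors cannot follow a ridge

Let $K=(w_1-w_2)^2$. The posterior spreads along the diagonal, and $\lambda=1/2$. Under independence, however,

$$\mathbb E_qK\ge\operatorname{Var}(q_1)+\operatorname{Var}(q_2).$$

Both factors must therefore concentrate, and each pays $\frac12\log n$. A logarithmic gap appears even though the set of optimal parameters is smooth.

### 3.2 Is it enough to count frozen parameters?

The ridge suggests a rule: find the fewest coordinates that must be fixed to force $K=0$, and charge $\frac12\log n$ for each. This rule fails for $K=(w_1^2-w_2^2)^2$. Both coordinates must be fixed, which predicts $\log n$. Yet the uniform distribution on $[-n^{-1/4},n^{-1/4}]^2$ pays only $\frac12\log n$.

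We must therefore consider product sets on which $K$ is small, rather than zero. For a lower bound, we must also handle arbitrary factors, under which $K$ is small only on average.

## 4 Every factorisation has a learning coefficient

For Boolean constraints, an independent distribution satisfies the constraint almost surely exactly when its deterministic coordinates form an implicant (van Krieken et al., 2024). We borrow the term for an approximate, continuous notion.

**Definition 1.** An *$\varepsilon$-implicant* is a measurable product set $E=\prod_bE_b\subseteq W$ on which $K\le\varepsilon$. We write $V_{\mathcal B}(\varepsilon)$ for the supremum of $\varphi(E)$ over all $\varepsilon$-implicants.

This quantity plays the role that $\varphi\{K\le\varepsilon\}$ plays for Bayes. Proofs are deferred to Appendix A.

**Theorem 1.** *Assume A1–A3. There are a rational $\lambda_{\mathcal B}>0$ and an integer $m_{\mathcal B}\ge1$ such that*

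$$V_{\mathcal B}(\varepsilon)\asymp\varepsilon^{\lambda_{\mathcal B}}(\log1/\varepsilon)^{m_{\mathcal B}-1}\qquad(\varepsilon\to0)$$

*and*

$$F_n^{\mathcal B}=\lambda_{\mathcal B}\log n-(m_{\mathcal B}-1)\log\log n+R_n,\qquad\sup_{n\ge3}\mathbb E|R_n|<\infty .$$

The one-block case is Watanabe's formula. Subtracting it gives the cost of factorising.

**Corollary 1.** *We have*

$$F_n^{\mathcal B}-F_n=(\lambda_{\mathcal B}-\lambda)\log n+(m-m_{\mathcal B})\log\log n+O_p(1).$$

*The gap is bounded in probability if and only if $V_{\mathcal B}(\varepsilon)\asymp\varphi\{K\le\varepsilon\}$ as $\varepsilon\to0$. Allowing mixtures of $M$ factorised distributions reduces the gap by at most $\log M$.*

In Example 1 with $H=100$, an ensemble of mean-field posteriors thus needs $\Omega(n^{45})$ members to stay within bounded divergence of the posterior.

Can we compute the coefficient? For the fully factorised family, it suffices to know which derivatives of $K$ vanish.

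**Definition 2.** For $c\in W$, let $S(c)=\{\alpha\in\mathbb N^d:\partial^\alpha K(c)\ne0\}$. If $K(c)=0$, the *Newton exponent* at $c$ is

$$\tau(c)=\min\Big\{\sum_ia_i\ :\ a\in[0,\infty)^d,\ \ a\cdot\alpha\ge1\text{ for all }\alpha\in S(c)\Big\}.\tag{2}$$

Only the coordinatewise minimal elements of $S(c)$ matter. There are finitely many by Dickson's lemma, so (2) is a finite linear program. Its value is the reciprocal of the classical Newton distance, taken in the model's own coordinates.

The inequality $\lambda\le\tau(c)$ is well known and can be strict (Varchenko, 1976; Lin, 2017). For mean-field, the corresponding bound is always attained.

**Theorem 2.** *Assume A1, A2 and a nondegenerate prior. Then*

$$\lambda_{\rm MF}=\min_{c\in W:\,K(c)=0}\tau(c),\qquad m_{\rm MF}=1 .$$

*The same free energy expansion holds if every factor is restricted to be a Gaussian truncated to its interval.*

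So the mean-field ELBO recovers $\lambda\log n$ exactly when $\tau(c)=\lambda$ at some optimal parameter. It never recovers a $\log\log n$ term. Replacing Gaussian factors by arbitrarily flexible ones gains only a bounded amount.

**Example 2.** For the ridge, (2) gives $a=(\frac12,\frac12)$ at every zero, so $\lambda_{\rm MF}=1$. For $(w_1^2-w_2^2)^2$, it gives $a=(\frac14,\frac14)$ at the origin and $(\frac12,\frac12)$ at the other zeros, so $\lambda_{\rm MF}=\frac12$.

With larger blocks, the best implicants need not be boxes, and need not contain any optimal parameter.

**Example 3.** Let $K=(\|u\|^2-v)^2+v^4$ on $[-1,1]^3\times[-1,1]$, with blocks $u$ and $v$ and a uniform prior. In an $\varepsilon$-implicant, $|v|\le\varepsilon^{1/4}$, and both $v$ and $\|u\|^2$ vary by $O(\varepsilon^{1/2})$. Up to constants, the best choice is a spherical shell with $\|u\|^2\asymp\varepsilon^{1/4}$, of volume $\varepsilon^{5/8}$, times an interval of length $\varepsilon^{1/2}$. Hence $\lambda_{\mathcal B}=9/8$, strictly between $\lambda=7/8$ and $\lambda_{\rm MF}=5/4$.

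## 5 Learning coefficients and network architecture

Consider a fully connected network $g(x,w)$ with widths $H_0,\dots,H_L$, biases, tanh hidden units and a linear output layer. The model is $y=g(x,w)+\mathcal N(0,I)$. The input distribution has compact support with nonempty interior.

The data come from a *teacher* $g^*$ of the same depth, with widths $r_0=H_0$, $r_L=H_L$ and $1\le r_l\le H_l$. We take $W=[-R,R]^d$, with $R$ at least as large as every teacher parameter in absolute value, and a nondegenerate prior.

**Definition 3.** The teacher is *reduced* if both of the following hold:

1. The units of each hidden layer compute nonconstant functions that are pairwise distinct up to sign.
2. The derivative of the output with respect to each hidden bias is not identically zero.

**Theorem 3.** *Lebesgue-almost every teacher is reduced. For every reduced teacher, $F_n^{\rm MF}=\frac N2\log n+O_p(1)$, where*

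$$N=\min_s\ \sum_{l=1}^L(r_{l-1}+s_{l-1}+1)(H_l-s_l).\tag{3}$$

*The minimum is over integers $0\le s_l\le H_l-r_l$, for $l=0,\dots,L$.*

The sum is affine in each $s_l$, so only $s_l\in\{0,H_l-r_l\}$ need be tried. With one hidden layer,

$$N=d^*+(H_1-r_1)\min(H_0+1,H_2),$$

where $d^*$ is the number of teacher parameters.

**Table 1: Mean-field pays for only a fraction of the redundant parameters.**

| Teacher widths | Model widths | $d^*$ | $d$ | $2\lambda_{\rm MF}$ |
|---|---|---|---|---|
| 1, 1, 1 | 1, 10, 1 | 4 | 31 | 13 |
| 4, 3, 3, 2 | 4, 10, 10, 2 | 35 | 182 | 70 |
| 1, 2, 2, 1 | 1, 100, 100, 1 | 13 | 10401 | 307 |

Formula (3) counts the weights that must be frozen so that every redundant unit either outputs zero or is ignored. Such freezing is the classical way to bound $\lambda$ from above (Watanabe, 2001). The new part is the converse: for mean-field, no other optimal parameter and no fractional solution of (2) does better. The rule that failed in Section 3.2 is therefore exact for these networks.

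Although the ELBO can be far from the log evidence, it charges for every redundant unit.

**Corollary 2.** *Take finitely many architectures with the teacher's depth, input dimension and output dimension, one of which has the teacher's widths. If the teacher is reduced, that architecture has the largest mean-field ELBO with probability tending to one.*

## 6 Conclusion

We proved that the free energy of any parameter factorisation is governed by its largest approximate implicant, and has the same form as Watanabe's formula. For the fully factorised family, a linear program gives the coefficient without resolving any singularity.

Our results concern the global optimum for a fixed model on a compact parameter box. They do not cover approximations that also factorise over per-observation latent variables, and they do not determine the coefficient of the generalisation error. Computing $\lambda_{\mathcal B}$ for layerwise factorisations of nonlinear networks is a natural next step.

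## Appendix A: Proofs

Let $\mu=\bigotimes_b\mu_b$ have density $\prod_b\varphi_b$. Replacing $\varphi$ by $\mu$ changes (1) by $O(1)$ and $V_{\mathcal B}$ by a bounded factor, so we work with $\mu$.

For a product set $E$ with $\mu(E)>0$, let $\bar K_E$ be the mean of $K$ under $\mu(\cdot\mid E)$. It is positive, since the nonzero analytic function $K$ vanishes only on a null set.

### A.1 Reduction to product sets

The first lemma is a form of Watanabe's (2009) bound on the empirical process. We include a proof under our assumptions.

**Lemma 1.** *There are random variables $\xi_n\ge0$ with $\sup_n\mathbb E\xi_n<\infty$ such that, almost surely, $n|K_n-K|\le nK/2+\xi_n$ on $W$.*

*Proof.* Let $(e_k)$ be an orthonormal basis of the closed span of $\{f_w:w\in\Omega\}$ in complex $L^2$. The functions $\gamma_k(w)=\mathbb E[f_w\bar e_k]$ are holomorphic, and $\sum_k|\gamma_k|^2=\mathbb E|f_w|^2$ is bounded.

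Fix $c\in W$ and a neighbourhood $U$ of $c$ with compact closure in $\Omega$. The mean value inequality gives $\sum_k\sup_U|\gamma_k|^2<\infty$.

The ring of holomorphic germs at $c$ is Noetherian, so some $\gamma_1,\dots,\gamma_J$ generate the ideal of all the $\gamma_k$. Cartan's theorem on division with bounds (Gunning and Rossi, 1965, Section II.D) gives a polydisc about $c$, of radius $2\rho$ say, on which

$$\gamma_k=\sum_{j\le J}a_{kj}\gamma_j,\qquad a_{kj}\text{ holomorphic},\qquad|a_{kj}|\lesssim\sup_U|\gamma_k|,$$

uniformly in $k$.

Let $a_{kj\alpha}$ be the Taylor coefficients of $a_{kj}$, and put $b_{j\alpha}=\sum_ka_{kj\alpha}e_k$. Cauchy's estimates give $\|b_{j\alpha}\|_2\lesssim(2\rho)^{-|\alpha|}$. Comparing coefficients of each $e_k$, we obtain

$$f_w=\sum_{j\le J}\gamma_j(w)\sum_\alpha b_{j\alpha}(w-c)^\alpha\qquad(\|w-c\|_\infty\le\rho).$$

Both sides are almost surely continuous in $w$, so this holds for all these $w$ simultaneously.

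Let $\mathbb G_n$ be the centred empirical measure multiplied by $\sqrt n$. By A2, $|\gamma_j|\lesssim\sqrt K$ on $W$. Thus $|\mathbb G_nf_w|\le\zeta_n\sqrt{K(w)}$ for $w\in W$ near $c$, where

$$\zeta_n=C\sum_{j,\alpha}\rho^{|\alpha|}|\mathbb G_nb_{j\alpha}|$$

is bounded in $L^2$. Hence $n|K_n-K|\le\zeta_n\sqrt{nK}\le nK/2+\zeta_n^2/2$ there. Finitely many such neighbourhoods cover $W$. ∎

Next we extract a product set from an arbitrary factorised distribution.

**Lemma 2.** *Fix $s>0$. For every product distribution $q\ll\mu$ there are a product set $E$ and $\theta\in(0,1]$ with*

$$q\ge\theta\,\mu(\cdot\mid E),\qquad-\mathrm{KL}(q\|\mu)\le\log\big(\theta^s\mu(E)\big)+C,$$

*where $C$ depends only on $s$ and the number of blocks.*

*Proof.* Both claims tensorise, so consider one block. Let $h=dq/d\mu$ and $M(t)=\mu\{h>t\}$. Since $tM(t)\le1$, the number $A=\sup_{t>0}t^sM(t)^{1+s}$ lies in $(0,1]$. By definition, $M(t)\le A(At)^{-s/(1+s)}$. Therefore

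$$\begin{aligned}-\mathrm{KL}(q\|\mu)-\log A&=\int h\log\frac1{Ah}\,d\mu\le\int\!\!\int_0^{h}\log_+\frac1{At}\,dt\,d\mu\\&=\int_0^{1/A}M(t)\log\frac1{At}\,dt\le\int_0^1u^{-s/(1+s)}\log\frac1u\,du=(1+s)^2 .\end{aligned}$$

Choose $t$ with $t^sM(t)^{1+s}\ge A/2$, and take $E=\{h>t\}$ and $\theta=tM(t)$. ∎

**Lemma 3.** *Let $\psi(\varepsilon)=\varepsilon^{s}\log^{j}(e+1/\varepsilon)$, with $s>0$ rational and $j\ge0$ an integer. Suppose that*

- *(i) $V_{\mathcal B}(\varepsilon)\gtrsim\psi(\varepsilon)$ for small $\varepsilon$, and*
- *(ii) $\mu(E)\lesssim\psi(\bar K_E)$ for all product sets of positive measure.*

*Then Theorem 1 holds with $\lambda_{\mathcal B}=s$ and $m_{\mathcal B}=j+1$.*

*Proof.* For all $x,\varepsilon>0$,

$$\psi(x\varepsilon)\le x^s\big(1+\log_+\tfrac1x\big)^j\psi(\varepsilon)\lesssim(1+x)^s\psi(\varepsilon).\tag{4}$$

An $\varepsilon$-implicant has $\bar K_E\le\varepsilon$. So (i), (ii) and (4) give $V_{\mathcal B}\asymp\psi$ near zero.

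Let $G(\beta)=\inf_q\{\beta\mathbb E_qK+\mathrm{KL}(q\|\mu)\}$, over product distributions. Conditioning $\mu$ on a nearly largest $1/\beta$-implicant shows that $G(\beta)\le-\log\psi(1/\beta)+C$ for large $\beta$.

Conversely, take any product $q\ll\mu$ and put $x=\beta\mathbb E_qK$. The set from Lemma 2 has $\bar K_E\le x/(\beta\theta)$. By (ii) and (4),

$$\theta^s\mu(E)\lesssim\theta^s(1+x/\theta)^s\psi(1/\beta)\le(1+x)^s\psi(1/\beta).$$

The objective is therefore at least $-\log\psi(1/\beta)+x-s\log(1+x)-C$. Since $x-s\log(1+x)$ is bounded below,

$$G(\beta)=s\log\beta-j\log\log\beta+O(1).$$

Finally, Lemma 1 gives $G(n/2)-\xi_n\le F_n^{\mathcal B}\le G(3n/2)+\xi_n$. ∎

### A.2 Proof of Theorem 1

We replace arbitrary product sets by a finite-dimensional family, and then maximise the prior mass over that family. We use two published results.

**Fact 1** (Chernikov and Starchenko, 2018, Corollary 4.6, for subanalytic sets). *Let $(R_\eta)$ be a subanalytic family of subsets of $\prod_bW_b$. There are $\delta>0$ and subanalytic families $\mathcal A_b$ with the following property. If finitely supported probability measures $\nu_b$ satisfy $(\bigotimes_b\nu_b)(R_\eta)\ge1/3$, then some $A_b\in\mathcal A_b$ satisfy $\prod_bA_b\subseteq R_\eta$ and $\nu_b(A_b)\ge\delta$ for all $b$.*

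**Fact 2** (preparation theorem; Parusiński, 1994; Lion and Rolin, 1997). *Given finitely many subanalytic functions $h_j(z,y)\ge0$ on $\mathbb R^p\times[0,1]$, the domain splits into finitely many subanalytic cells, each a graph or an open band in the variable $y$. On each band there is a subanalytic $\zeta(z)$ such that $y-\zeta(z)$ has constant nonzero sign and*

$$h_j\asymp c_j(z)\,|y-\zeta(z)|^{r_j},$$

*with $c_j\ge0$ subanalytic and $r_j\in\mathbb Q$.*

Call a function *tame* if it is comparable, uniformly on its domain, to a finite sum of terms

$$h_0\prod_{j=1}^J\log(e+h_j),\qquad h_0,\dots,h_J\ge0\text{ subanalytic}.$$

The integration part of the next lemma follows the method of Comte et al. (2000). Working with positive terms lets us take suprema too.

**Lemma 4.** *If $T(z,y)$ is bounded and tame on $\mathbb R^p\times[0,1]$, then so are $\sup_yT$ and $\int_0^1T\,dy$.*

*Proof.* It suffices to treat one term on one cell from Fact 2. A graph contributes zero to the integral and a tame function to the supremum.

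On a band, $u=|y-\zeta(z)|$ ranges over an interval $(a(z),b(z))$ with subanalytic endpoints $0\le a<b<\infty$. After refining the cells and discarding those where the term vanishes, we may assume that:

- $c_0>0$;
- either $a\equiv0$ or $a>0$ throughout;
- each $c_ju^{r_j}$ stays on one side of $1$.

Put $t=\log u$. Then

$$\log(e+h_j)\asymp\ell_j(t):=1+\log_+(c_je^{r_jt}).$$

On the interval, $\ell_j$ is affine, at least $1$, and has slope $0$ or $r_j$. We must estimate the supremum or integral over $t\in(\log a,\log b)$ of

$$\Phi(t)=c_0e^{\rho t}\prod_{j\ge1}\ell_j(t),$$

where $\rho=r_0$ for the supremum and $\rho=r_0+1$ for the integral. The quantity in question is finite.

*Case $\rho\ne0$.* Let $t^*$ be the endpoint where $\rho t$ is largest. Finiteness forces $t^*$ to be finite. Both $\ell_j(t)/\ell_j(t^*)$ and its reciprocal are at most $1+|r_j||t-t^*|$. Hence the supremum is $\asymp\Phi(t^*)$, and the integral is

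$$\asymp\Phi(t^*)\min\{1,\log(b/a)\}\asymp\Phi(t^*)(1-a/b).$$

*Case $\rho=0$, $a>0$.* Let $t^*=\log\sqrt{ab}$ be the midpoint. Each $\ell_j$ is at most $2\ell_j(t^*)$ on the interval, and at least $\ell_j(t^*)/2$ on its middle half. Hence the supremum is $\asymp\Phi(t^*)$, and the integral is

$$\asymp\Phi(t^*)\log(b/a)\asymp\Phi(t^*)(1-a/b)\log(e+b/a).$$

*Case $\rho=0$, $a=0$.* Finiteness excludes this case for the integral. For the supremum it forces every $\ell_j$ to be constant in $t$, and we take $t^*=\log b$.

In each case $e^{t^*}$ is subanalytic in $z$, so the resulting expression is tame. ∎

*Proof of Theorem 1.* Apply Fact 1 to $R_\eta=\{w\in W:K(w)\le\eta\}$. After a semialgebraic reparametrisation, index the resulting product sets as $A_z$ with $z\in[0,1]^p$. Define

$$U(\eta)=\sup_z\ \mathbf 1[A_z\subseteq R_\eta]\int_W\mathbf 1_{A_z}\prod_b\varphi_b\,dw .$$

Clearly $U\le V_{\mathcal B}$. We claim that every product set $E$ of positive measure satisfies

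$$\mu(E)\lesssim U(2\bar K_E).\tag{5}$$

Let $\nu=\mu(\cdot\mid E)=\bigotimes_b\nu_b$ and $\eta=2\bar K_E$. Markov's inequality gives $\nu(R_\eta)\ge1/2$. Draw a large independent sample from each $\nu_b$, with empirical measure $\hat\nu_b$.

Subanalytic families have finite VC dimension (van den Dries, 1998, Chapter 5). So, with probability tending to one,

$$\Big(\bigotimes_b\hat\nu_b\Big)(R_\eta)\ge\frac13,\qquad\sup_{A\in\mathcal A_b}|\hat\nu_b(A)-\nu_b(A)|\le\frac\delta2\quad\text{for all }b .$$

Fact 1 then gives $\prod_bA_b\subseteq R_\eta$ with $\nu_b(A_b)\ge\delta/2$. Hence $\mu_b(A_b)\ge\frac\delta2\mu_b(E_b)$, which proves (5).

The condition $A_z\subseteq R_\eta$ is first-order, hence subanalytic. Repeated use of Lemma 4 shows that $U$ is tame.

By A3, small boxes around some zero of $K$ have positive mass. So (5) and the monotonicity of $U$ give $U(\eta)>0$ for all $\eta>0$.

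Near $0^+$, a nonnegative subanalytic function of one variable is either zero or comparable to a rational power, by its Puiseux expansion. Consequently

$$U(\eta)\asymp\psi(\eta)=\eta^s\log^j(e+1/\eta)\qquad(\eta\to0)$$

for a rational $s$ and an integer $j\ge0$. We have $s>0$ because $U(\eta)\le\mu(R_\eta)\to0$.

Condition (i) of Lemma 3 follows from $U\le V_{\mathcal B}$. Since $U\le1$, the bound $U\lesssim\psi$ holds on all of $(0,\infty)$. So (4) and (5) give condition (ii). ∎

*Proof of Corollary 1.* The first two claims follow from Theorem 1, applied to $\mathcal B$ and to a single block. The last is the bound of Jaakkola and Jordan (1998). If $q=\sum_{i\le M}\pi_iq_i$, then $q\ge\pi_iq_i$. Hence $\mathrm{KL}(q\|\varphi)\ge\sum_i\pi_i\mathrm{KL}(q_i\|\varphi)-\log M$, while $\mathbb E_qK_n$ is linear in $q$. ∎

### A.3 Proof of Theorem 2

Here $\mu$ is uniform, and $|\cdot|$ denotes Lebesgue measure. We start with a divided difference estimate of the kind used by Carbery et al. (1999).

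**Lemma 5.** *Suppose $|\partial^\alpha K|\ge\kappa$ on a box $Q\subseteq W$. Then every product set $E=\prod_iE_i\subseteq Q$ of positive measure satisfies*

$$\kappa\prod_i|E_i|^{\alpha_i}\le C_\alpha\bar K_E .$$

*Proof.* Split $E_i$ into $2\alpha_i+1$ consecutive pieces of equal measure. Independently draw one uniform point from each odd-numbered piece. This gives $\alpha_i+1$ nodes in coordinate $i$, separated by at least $|E_i|/(2\alpha_i+1)$. Let $\Gamma$ be the resulting grid.

The tensor divided difference of $K$ on $\Gamma$ equals $\partial^\alpha K(w)/\alpha!$ for some $w\in Q$. Writing it out and using $K\ge0$, we obtain

$$\frac{\kappa}{\alpha!}\le\prod_i\Big(\frac{2\alpha_i+1}{|E_i|}\Big)^{\alpha_i}\sum_{t\in\Gamma}K(t).$$

Each grid point has density at most $\prod_i(2\alpha_i+1)$ relative to the uniform distribution on $E$. Taking expectations proves the claim. ∎

*Proof of Theorem 2.* Each $c\in W$ has a neighbourhood on which $|\partial^\alpha K|$ is bounded away from zero for every minimal $\alpha\in S(c)$. In particular, $\tau(c')\ge\tau(c)$ for zeros $c'$ near a zero $c$. So $\tau$ attains its minimum $\tau_*$ on the compact zero set. This minimum is positive and rational. We verify Lemma 3 with $\psi(\varepsilon)=\varepsilon^{\tau_*}$.

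*Condition (ii).* Divide $W$ into $J$ boxes with sides at most $1$, each inside one of the neighbourhoods above. Given a product set $E$, its intersection $E'$ with some box satisfies $|E'|\ge|E|/J$. This intersection is a product set, and $\bar K_{E'}\le J\bar K_E$. It suffices to show $|E'|\lesssim\bar K_{E'}^{\tau_*}$.

Let $c$ be the point whose neighbourhood contains this box. If $K(c)>0$, then $\bar K_{E'}\gtrsim1$ and we are done.

Otherwise, linear programming duality gives weights $y_\alpha\ge0$ on the minimal elements of $S(c)$ with

$$\sum_\alpha y_\alpha\alpha_i\le1\quad\text{for all }i,\qquad\sum_\alpha y_\alpha=\tau(c).$$

Scale them down so that their sum is $\tau_*$. Since $|E_i'|\le1$, Lemma 5 gives

$$|E'|=\prod_i|E_i'|\le\prod_\alpha\Big(\prod_i|E_i'|^{\alpha_i}\Big)^{y_\alpha}\lesssim\bar K_{E'}^{\tau_*}.$$

*Condition (i).* Let $c$ and $a$ attain $\tau_*$, and let $D=\{i:a_i>0\}$. Suppose that $\beta$ is supported on $D$ and $a\cdot\beta<1$. Then all Taylor coefficients of

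$$w_{D^c}\mapsto\partial^\beta K(c_D,w_{D^c})$$

vanish at $c_{D^c}$, because $a$ is feasible in (2). By analyticity, this function is identically zero.

Taylor's formula in $w_D$, with remainder of order $k\ge1/\min_{i\in D}a_i$, therefore gives

$$K(w)\lesssim\sum_{|\beta|\le k,\ a\cdot\beta\ge1}|(w-c)^\beta|\qquad(w\in W).\tag{6}$$

For $\varepsilon\le1$, it follows that $K\lesssim\varepsilon$ on the box $\{w\in W:|w_i-c_i|\le\varepsilon^{a_i}\ \forall i\}$. This box has volume $\asymp\varepsilon^{\tau_*}$, which proves (i).

*Gaussian factors.* Let $q_i$ be $\mathcal N(c_i,n^{-2a_i})$ truncated to its interval. The truncation retains a constant fraction of the mass, so $\mathrm{KL}(q\|\mu)\le\tau_*\log n+C$. By (6), $\mathbb E_qK\lesssim1/n$. Lemma 1 now bounds the objective by $\tau_*\log n+C+\xi_n$. The lower bound is inherited from the unrestricted family. ∎

### A.4 Proof of Theorem 3

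Here $K=\frac12\mathbb E\|g-g^*\|^2$. Since inputs and weights are bounded, $g$ has a uniformly bounded holomorphic extension near $W$, so A1 holds. A2 follows from

$$\mathbb Ef_w^2=\mathbb E\big[\tfrac14\|g-g^*\|^4+\|g-g^*\|^2\big].$$

By analyticity in $x$, $K(c)=0$ implies $g(\cdot,c)=g^*$ on all of $\mathbb R^{H_0}$.

A teacher with all weights equal to $1$ and distinct biases in each layer is reduced. So each condition in Definition 3 fails only within the zero set of a nonzero analytic function. This proves that almost every teacher is reduced.

Write $z_v$ and $h_v$ for the preactivation and output of unit $v$, and put $\delta_v=\partial g/\partial z_v$. We use the null-net property of tanh.

**Fact 3** (Vlačić and Bölcskei, 2021). *Consider a tanh network with an affine scalar output and at least one hidden unit. Suppose every hidden unit has a nonzero incoming weight and a path of nonzero weights to the output. Suppose also that no two hidden units have the same incoming weights and bias up to a common sign. Then the network does not compute the zero function.*

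**Lemma 6.** *If a network of depth $L$ computes the same function as a reduced teacher, then each hidden layer $l$ has at least $r_l$ units with $h_v\not\equiv0$ and $\delta_v\not\equiv0$.*

*Proof.* Place the two networks side by side. Let $\Phi_l$ contain one representative, up to sign, of each nonconstant function computed in layer $l$ of either network. Let $\Phi_0$ be the input coordinates.

Each member of $\Phi_l$, for a hidden layer $l$, is the tanh of a nonconstant affine combination of $\Phi_{l-1}$. This defines a network in which no two units of a layer agree up to sign. A nontrivial affine relation among $\Phi_l$ would contradict Fact 3, after deleting the units that do not lead to it. So $\{1\}\cup\Phi_l$ is linearly independent. Every preactivation in layer $l+1$ therefore has a unique expansion in this set.

Fix a teacher unit in hidden layer $l$, computing $\phi$. In both networks, add $\pm t$ to the output of each layer-$l$ unit that computes $\pm\phi$.

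In layer $l$ and all later layers, equal units remain equal, opposite units remain opposite, and constant units are unchanged. This follows by induction, because each perturbed preactivation is obtained by substituting the perturbed representatives into its unique expansion. In particular, the outputs of the two networks remain equal.

Differentiate at $t=0$. The teacher's derivative is not identically zero, because it is reduced. Hence some unit $v$ of the other network computes $\pm\phi$ and has $\partial g/\partial h_v\not\equiv0$. Since $\tanh'>0$, also $\delta_v\not\equiv0$. Different teacher units yield different units $v$. ∎

**Orders of vanishing.** Fix a zero $c$ of $K$ and a vector $a\ge0$. For a function $G(x,w)$ analytic in both arguments, put

$$\operatorname{ord}G=\min\{a\cdot\alpha:\partial_w^\alpha G(\cdot,c)\not\equiv0\}.$$

For scalar $G$, scalar or vector $G'$, and any weight $w_e$, we have

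$$\begin{gathered}\operatorname{ord}\partial_eG'\ge\operatorname{ord}G'-a_e,\qquad\operatorname{ord}(GG')=\operatorname{ord}G+\operatorname{ord}G',\\ \operatorname{ord}K=2\operatorname{ord}(g-g^*).\end{gathered}\tag{7}$$

The first relation is immediate. For the others, order multi-indices by $a\cdot\alpha$, then by $|\alpha|$, then lexicographically. This is a well-order compatible with addition. The leading coefficient of a product is the product of the leading coefficients, which is nonzero by analyticity in $x$. Similarly, the leading coefficient of $K$ is half the mean squared norm of that of $g-g^*$, which is positive.

Thus $a$ is feasible in (2) if and only if $\operatorname{ord}(g-g^*)\ge\frac12$.

**Lower bound.** Let $c$ be any zero of $K$, and let $a$ be feasible. Treat biases as weights from a constant unit in each layer. *Mark* the inputs, the constant units, the outputs, and $r_l$ units from Lemma 6 in each hidden layer.

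For non-output units put $u(v)=\operatorname{ord}h_v$. This is zero when $v$ is marked. Marked hidden units and outputs have $\operatorname{ord}\delta_v=0$.

For an edge $e$ from $v$ to $v'$, we have $\partial_eg=h_v\delta_{v'}$. If $v'$ is hidden, we also have $\partial_eh_{v'}=h_v\tanh'(z_{v'})$, and the last factor has order zero. So (7) gives

$$a_e\ge\begin{cases}\frac12-u(v)&\text{if }v'\text{ is marked},\\ u(v')-u(v)&\text{otherwise.}\end{cases}\tag{8}$$

We now use threshold rounding, as for the minimum cut program. For $t\in(0,\frac12)$, call $e$ *cut at $t$* if $u(v)\le t$ and either $v'$ is marked or $u(v')>t$. By (8), the set of $t$ at which $e$ is cut has length at most $a_e$.

Let $s_l(t)$ count the unmarked units of layer $l$ with $u\le t$. The number of edges cut at $t$ is exactly

$$\sum_{l=1}^L\big(r_{l-1}+s_{l-1}(t)+1\big)\big(H_l-s_l(t)\big)\ge N .$$

Integrating over $t$ gives $\sum_ea_e\ge N/2$.

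**Upper bound.** Let $s$ attain (3), and let $c$ be the teacher padded with zeros. In layer $l$, call $s_l$ of the extra units *ignored* and the other extra units *silent*. Freeze at its value in $c$ every weight that goes from a non-silent unit to a non-ignored unit. There are $N$ such weights.

By induction over layers, teacher units keep their values and silent units output zero, whatever the remaining weights are. So every Taylor monomial of $g-g^*$ at $c$ contains a frozen weight. Setting $a_e=\frac12$ on frozen weights and $0$ elsewhere is therefore feasible, and $\tau(c)\le N/2$.

Theorem 2 now gives $\lambda_{\rm MF}=N/2$. ∎

*Proof of Corollary 2.* Normalise all free energies by the teacher's likelihood. If $H_l\ge r_l$ for all $l$, put $t_l=H_l-r_l-s_l$. The sum in (3) equals

$$d^*+\sum_{l=1}^{L-1}\big[(r_{l-1}+1)t_l+r_{l+1}s_l\big]+\sum_{l=1}^Ls_{l-1}t_l\ \ge\ d^*+\sum_l(H_l-r_l).$$

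So every strictly wider architecture has free energy at least $\frac12\log n-O_p(1)$ above that of the teacher's architecture.

If some $H_l<r_l$, Lemma 6 and compactness give $\min_WK>0$. By the uniform law of large numbers, the free energy then grows at least linearly in $n$. ∎

*Proof of the claim in Example 1.* The identities (7) apply to this model too. At every zero of $K$, we have $\partial_{u_j}\partial_{v_j}g=x\tanh'(v_jx)\not\equiv0$. So every feasible $a$ satisfies $a_{u_j}+a_{v_j}\ge\frac12$ for each $j$. At the origin, $a_{u_j}=\frac12$ and $a_{v_j}=0$ is feasible. Theorem 2 gives $\lambda_{\rm MF}=H/2$. ∎
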